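# The Lifetime of Risk-Sensitive Inhibitory Control under Fixed Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive safety filters certify that the one-step violation probability, averaged over process noise and a distribution of models, is at most $\delta$. This suggests a safe lifetime of order $1/\delta$. However, the true system is drawn only once, so the closed loop can find and revisit places where it is worse than average. We determine what a feasible filter with a fixed model distribution guarantees in this situation. If the unknown transitions of a countable system are independent across state-input pairs, the probability of $K$ safe steps is at least $(1+K\sqrt\delta)(1-\sqrt\delta)^K$, and this bound is optimal for every $K$. For Gaussian process models with Gaussian noise in fixed dimension, the worst-case lifetime is $\delta^{-\alpha+o(1)}$ with $\alpha=(1+s^2)/(1+s)^2$. Here, $s$ is the largest ratio of model to noise standard deviation, capped at one. This result requires a kernel condition, which holds for squared exponential kernels, Matérn kernels of smoothness above one, and their posteriors. Both guarantees hold for every nominal policy and every domain size. Without structural assumptions, the lifetime can be two steps.

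## I. Introduction

A person who checks each action against an average picture of the world can still be drawn into danger. What they have just experienced decides where they go next, so the situations they end up in need not be average ones.

The same issue arises in the inhibitory control scheme of Lederer, Noorani, Baras and Hirche [1]. It overrides a nominal input whenever the exponential risk of a learned value function exceeds a threshold. The risk is taken jointly over the noise and a distribution $\mathcal F$ of dynamics, which gives a one-step violation probability of at most $\delta$. The $K$-step guarantee $(1-\delta)^K$ is then obtained by multiplication [1, Eq. (3)], and the multi-agent extension [2, Prop. 1] uses the same chaining step. This step is valid if the dynamics are known or are redrawn at every instant. It fails when they are drawn once, because the state then carries information about them.

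Existing multi-step guarantees avoid this difficulty. Bounds for stochastic barrier functions [3]–[5] rely on disturbances that are fresh at every step. Methods based on confidence sets or sampled models [6]–[8] handle a fixed unknown system, but they impose robust constraints in place of the averaged one. Their Gaussian process (GP) versions involve covering numbers or information gains, which grow with the domain. It is also known that the mean transition model does not determine safety [9], and that treating successive GP evaluations as independent can underestimate uncertainty [10]. These observations do not say how much safety the averaged condition retains, and to our knowledge this question has not been studied.

We answer it through the following contributions:

- **An exact square-root law:** For countable systems with independent unknown transitions, we prove that the optimal replacement for $(1-\delta)^K$ is $(1+K\sqrt\delta)(1-\sqrt\delta)^K$.
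- **A sharp exponent for GP models:** In fixed dimension, with Gaussian noise and a regularity and decay condition on the kernel, the risk per step is at most $\delta^\alpha$ up to logarithmic factors, where $1/2\le\alpha<1$. The exponent is optimal for each stationary kernel we consider. The main tool is a maximal inequality for adaptively sampled GPs on all of $\mathbb R^d$.
- **A correction of the risk parameter:** Provided the filter stays feasible, doubling its risk parameter restores the intended guarantee in the first setting. Asymptotically, a factor $1/\alpha$ does so in the second. Neither factor can be reduced.

Section II formalizes the question, and Section III contains the results and their proofs. Section IV illustrates the size of the effect and the need for the assumptions. Section V concludes.

## II. Problem Statement

Following [1], consider the system
$$x_{k+1}=f(x_k,u_k,\omega_k),\qquad f\sim\mathcal F, \tag{1}$$
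with states $x_k\in\mathbb X$, inputs $u_k\in\mathbb U$ and i.i.d. noise $\omega_k$ independent of $f$. The function $f$ is drawn once, before the roll-out. All sets and maps are Borel, and probabilities are taken over $f$, the noise and any randomization of the policy.

Let $V$ be a deterministic function whose sub-level set $\mathbb V=\{x:V(x)\le\bar\xi\}$ lies in the safe set $\mathbb X_{\rm safe}$. In [1], $V(x)=\mathbb E[\sum_{k\ge0}\gamma^kc(x_k)]$ is the discounted cost of a backup policy. The filter applies the input closest to the nominal one among those satisfying
$$\frac1\beta\log\mathbb E_{f,\omega}\big[e^{\beta V(f(x,u,\omega))}\big]\le\xi, \tag{2}$$
where $\beta>0$ and $\xi<\bar\xi$. As in [1], $\mathcal F$ is not updated during the roll-out.

Define the *hazard* $\varepsilon_f(x,u)=\mathbb P_\omega(f(x,u,\omega)\notin\mathbb V)$. By Markov's inequality, as in [1, Prop. 1], condition (2) implies
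$$\mathbb E_f[\varepsilon_f(x,u)]\le\delta \tag{3}$$
with $\delta=e^{-\beta(\bar\xi-\xi)}$. We call this number the *level* of the filter.

**Definition 1.** Let $\delta\in(0,1)$. A pair $(x,u)\in\mathbb V\times\mathbb U$ is *$\delta$-admissible* if it satisfies (3). A policy is $\delta$-admissible if it selects such a pair whenever the state is in $\mathbb V$. It may be randomized and may depend on past states and inputs.

A filter of level $\delta$ that is feasible on $\mathbb V$ turns every nominal policy into a $\delta$-admissible one. Given a deterministic $x_0\in\mathbb V$, our problem is to find the best guarantee on the *lifetime*
$$\tau=\inf\{k:x_k\notin\mathbb V\}$$
that holds for all $\delta$-admissible policies.

## III. Lifetime of Risk-Sensitive Inhibitory Control

We treat independent model errors in Section III-A and GP models in Section III-B. Section III-C shows that the worst cases also occur for the filter (2) itself, and derives the required risk parameter.

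### A. Independent Model Errors

We first consider models in which one region reveals nothing about another.

**Assumption 1.** The set $\mathbb X\times\mathbb U$ is partitioned into countably many cells $\mathbb C_j$. On $\mathbb C_j$, the function $f$ is determined by a random parameter $\theta_j$, and these parameters are independent. There are functions $h_j$ with values in $[0,1]$ such that $\mathbb E[h_j(\theta_j)]\le\delta$ and $\varepsilon_f(x,u)\le h_j(\theta_j)$ for all $\delta$-admissible $(x,u)\in\mathbb C_j$.

We call a model *tabular* if $\mathbb X\times\mathbb U$ is countable and the random maps $f(x,u,\cdot)$ are independent. Tabular models satisfy Assumption 1 for every $\delta$: take single pairs as cells, with $h_j=\varepsilon_f$ on admissible pairs and $h_j=0$ otherwise.

**Theorem 1.** Under Assumption 1, every $\delta$-admissible policy satisfies
$$\mathbb P(\tau>K)\ \ge\ (1+K\sqrt\delta)(1-\sqrt\delta)^K\qquad\text{for all }K\ge0. \tag{4}$$
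For every $\delta\in(0,1)$, there is a tabular model with a single input, $\delta$-admissible at every safe state, for which equality holds for all $K$.

*Discussion.* Summing (4) gives $\mathbb E[\tau]\ge2/\sqrt\delta-1$, whereas the product formula would give $1/\delta$. With $N$ cells, a union bound yields $\mathbb P(\tau\le K)\le KN\delta$, which is void for $N\ge1/\delta$. The bound (4) does not depend on $N$.

The loss arises because the same unknown parameter governs both the hazard and the motion. For independent traps that do not influence the motion, freezing the environment can only improve survival, as noted by Pemantle and Volkov [11]. Our extremal system searches for a hazardous state and then stays there. A similar balance between searching and staying produces the square-root scale in bandits with infinitely many arms [12].

*Proof.* A policy may return to any earlier cell, so we need a potential that accounts for the largest hazard found so far. Put $q=\sqrt\delta$ and $\bar q=1-q$. For $n\ge0$, define
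$$W_n(h)=\begin{cases}\bar q^{\,n}\Big(1+n\,\dfrac{q-h}{1-h}\Big),&0\le h\le q,\\[2mm](1-h)^n,&q\le h\le1.\end{cases}$$
Then $W_0\equiv1$, each $W_n$ is nonincreasing, and $W_K(0)$ is the right side of (4). The two inequalities in the next lemma correspond to revisiting a cell and to entering a new one.

**Lemma 1.** For $n\ge1$ and $a,h\in[0,1]$,
$$(1-h)W_{n-1}(h)\ge W_n(h), \tag{5}$$
$$(1-a)W_{n-1}(\max\{a,h\})\ge W_{n-1}(h)-\frac a{q^2}\big(W_{n-1}(h)-W_n(h)\big). \tag{6}$$

*Proof.* For $h\ge q$, (5) is an equality. For $h\le q$, put $y=(q-h)/(1-h)\in[0,q]$. Since $\bar q=(1-h)(1-y)$, (5) reduces to $1+(n-1)y\ge(1-y)(1+ny)$. The left side exceeds the right by $ny^2$.

For (6), we distinguish three cases.

*Case $h\ge q$.* The right side is $(1-h)^{n-1}(1-ah/q^2)$. If $a>h$, it is nonpositive. If $a\le h$, the left side is $(1-h)^{n-1}(1-a)$, and $h\ge q^2$ gives the claim.

*Case $h=0$.* Since $W_{n-1}(0)-W_n(0)=nq^2\bar q^{\,n-1}$, the right side is
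$$\bar q^{\,n-1}\big(1+(n-1)q-na\big).$$
For $a\le q$, this equals the left side. For $a\ge q$, the left side is the convex function $(1-a)^n$, and the displayed expression is its tangent at $a=q$.

*Case $0<h<q$.* Fix $a$ and regard both sides as functions of $y\in[0,q]$. The right side is affine. The left side equals $(1-a)\min\{W_{n-1}(a),W_{n-1}(h)\}$ and is therefore concave. The previous cases give the inequality at $y=0$ and $y=q$, so it holds in between. ∎

*Proof of Theorem 1.* Let $j_k$ be the cell of $(x_k,u_k)$. Put $a_k=h_{j_k}(\theta_{j_k})$ and $H_k=\max_{i<k}a_i$, with $H_0=0$. Let $\mathcal G_k$ be generated by the states and inputs up to time $k$ and by $\theta_{j_0},\dots,\theta_{j_{k-1}}$. Define
$$Y_k=\mathbf 1\{\tau>k\}\,W_{K-k}(H_k).$$
Fix $k<K$ and put $n=K-k$. Conditioning first on $\theta_{j_k}$ as well shows that, on $\{\tau>k\}$,
$$\mathbb E[Y_{k+1}\mid\mathcal G_k]\ge\mathbb E\big[(1-a_k)W_{n-1}(\max\{a_k,H_k\})\mid\mathcal G_k\big]. \tag{7}$$

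If $j_k$ has been visited before, then $a_k\le H_k$. By (5), the right side of (7) is at least $W_n(H_k)$.

Now suppose that $j_k$ is new. The event that a given cell $j$ is first entered at time $k$, and the history on this event, depend only on the noise, the randomization and $(\theta_i)_{i\ne j}$. Hence $\theta_{j_k}$ has its prior law given $\mathcal G_k$, and $\mathbb E[a_k\mid\mathcal G_k]\le q^2$. Since $W_{n-1}\ge W_n$ by (5), inequality (6) again bounds the right side of (7) below by $W_n(H_k)$.

Thus $Y_k$ is a submartingale, and $\mathbb P(\tau>K)=\mathbb E[Y_K]\ge W_K(0)$. This proves (4).

For equality, take safe states $0,1,2,\dots$, one absorbing unsafe state, and $x_0=0$. Each safe state is independently *defective* with probability $q$. From a nondefective state $j$, the system moves to $j+1$. From a defective state, it moves to the unsafe state with probability $q$ and otherwise stays. Every safe state has mean hazard $q^2=\delta$. Moreover, $\tau+1$ is the sum of two independent geometric variables on $\{1,2,\dots\}$ with parameter $q$. Therefore,
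$$\mathbb P(\tau>K)=\mathbb P\big(\mathrm{Bin}(K+1,q)\le1\big)=(1+Kq)\bar q^{\,K}.\qquad∎$$

### B. Gaussian Process Models

A GP can be correlated at all distances, so the preceding argument does not apply. Consider
$$x_{k+1}=F\big(x_k,u_k,\,g(z_k)+\omega_k\big),\qquad z_k=\psi(x_k,u_k)\in\mathbb R^d, \tag{8}$$
where $F$ and $\psi$ are arbitrary known maps and $\omega_k\sim\mathcal N(0,I_m)$. The components $g_1,\dots,g_m$ are independent centered GPs. Since $F$ absorbs the mean and the noise scale, (8) includes the usual additive GP model.

**Assumption 2.** The kernel of $g_i$ is $\langle\phi_i(z),\phi_i(z')\rangle$, where $\phi_i$ is a continuously differentiable map from $\mathbb R^d$ to a separable real Hilbert space $\mathbb H$. There are $L\ge1$ and $\Lambda>0$ such that, for all $i,l,z$ and all unit vectors $v\in\mathbb H$,
$$\|\partial_l\phi_i(z)\|\le L,\qquad\int_{\mathbb R^d}\langle v,\phi_i\rangle^2\,dz\le\Lambda,\qquad\int_{\mathbb R^d}\langle v,\partial_l\phi_i\rangle^2\,dz\le\Lambda. \tag{9}$$
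Moreover, there is $\sigma>0$ with $\|\phi_i(z)\|\le\sigma$ for all $i$ and all $z\in\psi(\mathbb V\times\mathbb U)$.

Thus $\sigma$ bounds the ratio of model to noise standard deviation on the operating region. We work with the continuous version of $g$.

Call a stationary kernel *regular* if it has a spectral density $S$ such that $(1+\|\nu\|^2)S(\nu)$ is bounded and integrable. Squared exponential kernels and Matérn kernels of smoothness above one are regular. Regular kernels satisfy (9): take $\phi(z)=e^{\mathrm i\nu^\top z}\sqrt{S(\nu)}$ in complex $L^2$, viewed as a real space, and apply Plancherel's theorem. Conditioning on training data replaces $\phi$ by $B\phi$ for a contraction $B$. Hence their posteriors satisfy (9) with the same constants.

**Theorem 2.** Let
$$s=\min\{\sigma,1\},\qquad\alpha=\frac{1+s^2}{(1+s)^2}.$$

(a) Under Assumption 2, there is a constant $C=C(d,m,\sigma,L,\Lambda)$ such that, for all $\delta\in(0,1)$ and $K\ge1$, every $\delta$-admissible policy for (8) satisfies
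$$\mathbb P(\tau\le K)\le C\,K\,\delta^{\alpha}\,\big(\log(e/\delta)\big)^{(3d+m+6)/2}. \tag{10}$$

(b) Fix a regular stationary kernel with variance $\sigma^2$, and consider the scalar system $x_{k+1}=g(u_k)+\omega_k$ with $u_k\in\mathbb R^d$. For each $\delta$, there are a set $\mathbb V$ and a $\delta$-admissible policy such that, for every $\eta>0$,
$$\mathbb P(\tau\le\delta^{-\alpha-\eta})\to1\qquad\text{as }\delta\to0.$$

*Discussion.* The bound (10) does not depend on $F$, the policy, or the shape and size of $\mathbb V$. This matters because sub-level sets of learned value functions are generally not convex.

For $\sigma\le1$, the exponent has a simple interpretation. The averaged condition adds the *variances* of model error and noise, so it reserves a margin of about $\sqrt{1+\sigma^2}\sqrt{2\log(1/\delta)}$. A closed loop can first find a large model error and then wait there for large noise. It thereby adds the *standard deviations* and reaches about $(1+\sigma)\sqrt{2\log K}$. These quantities agree at $K=\delta^{-\alpha}$.

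We have not optimized $C$ or the logarithmic factor, so (10) is mainly an asymptotic statement. The construction in (b) visits about $\delta^{-\alpha}$ separated inputs. It therefore concerns domains that are large compared with the kernel's length scale.

*Proof.* We first bound the values of a GP that adaptive sampling can find. For independent Gaussian arms, adaptivity does not improve the order $\sqrt{\log K}$ [13, Lemma 1]. The next lemma treats correlated processes on an unbounded domain. Throughout, $Z\sim\mathcal N(0,I_m)$ is independent of everything else, and $M_p=\mathbb E\|Z\|^p$.

**Lemma 2.** Suppose that (9) holds and $\|\phi_i(z)\|\le1$ for all $i$ and $z\in\mathbb R^d$. Let each $z_k$ be a function of $g(z_0),\dots,g(z_{k-1})$ and of a random element $\zeta$ independent of $g$. Then, for every real $p\ge2d$,
$$\mathbb E\Big[\max_{k<K}\|g(z_k)\|^p\Big]\le\frac p2\,(2eLp)^d\,\Lambda\,K\,M_p. \tag{11}$$

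*Proof.* Write $g_i(z)=G_i(\phi_i(z))$, where the $G_i$ are independent isonormal processes on $\mathbb H$, independent of $\zeta$. Let $\mathcal H$ be generated by $\zeta$ and $g(z_0),\dots,g(z_{K-1})$. Let $P_i$ be the orthogonal projection onto the span of $\phi_i(z_0),\dots,\phi_i(z_{K-1})$.

Each sampling point is determined by the preceding observations. Successive Gaussian conditioning therefore gives the same formulas as for fixed points, as is standard in GP optimization [14]. Thus, given $\mathcal H$, the $G_i$ are independent and
$$G_i(v)\sim\mathcal N\big(\langle b_i,v\rangle,\ \|v\|^2-\|P_iv\|^2\big)$$
for some $\mathcal H$-measurable $b_i\in\mathbb H$. The posterior mean $\mu(z)=(\langle b_i,\phi_i(z)\rangle)_i$ is continuously differentiable and satisfies $\mu(z_k)=g(z_k)$ almost surely. It suffices to bound $\sup_z\|\mu(z)\|$.

*Step 1: moments at a point.* Take either $\chi_i=\phi_i$ for all $i$, or $\chi_i=\partial_l\phi_i/L$ for all $i$. Let $\bar\mu$ be $\mu$ or $\partial_l\mu/L$, respectively. Fix $z$ and define
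$$D_0=\operatorname{diag}\big(\|\chi_i(z)\|^2\big),\qquad D_1=D_0-\operatorname{diag}\big(\|P_i\chi_i(z)\|^2\big),$$
so that $0\preceq D_1\preceq D_0\preceq I$. The vector $(G_i(\chi_i(z)))_i$ has law $\mathcal N(0,D_0)$, and its law given $\mathcal H$ is $\mathcal N(\bar\mu(z),D_1)$.

For $p\ge2$, convexity and the parallelogram law give the Clarkson-type inequality
$$\tfrac12\big(\|y+w\|^p+\|y-w\|^p\big)\ge\big(\|y\|^2+\|w\|^2\big)^{p/2}\ge\|y\|^p+\|w\|^p.$$
Apply it with $y=\bar\mu(z)$ and the conditionally symmetric vector $w=D_1^{1/2}Z$. Together with the mean value theorem, this yields
$$\begin{aligned}\mathbb E\|\bar\mu(z)\|^p&\le\mathbb E\big[(Z^\top D_0Z)^{p/2}-(Z^\top D_1Z)^{p/2}\big]\\&\le\frac p2\,\mathbb E\big[\|Z\|^{p-2}Z^\top(D_0-D_1)Z\big]=\frac{pM_p}{2m}\sum_{i=1}^m\mathbb E\|P_i\chi_i(z)\|^2.\end{aligned}$$

*Step 2: integration over the domain.* Each $P_i$ has rank at most $K$. Applying (9) to an orthonormal basis of its range gives $\int\|P_i\chi_i(z)\|^2dz\le K\Lambda$. With $A=\frac p2M_pK\Lambda$, we obtain
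$$\mathbb E\|\mu\|_{L^p}^p\le A,\qquad\mathbb E\|\partial_l\mu\|_{L^p}^p\le L^pA. \tag{12}$$

*Step 3: the supremum.* We use the averaging argument behind Morrey's inequality. For $r>0$ and $y\in[0,r]^d$,
$$\|\mu(z)\|\le\|\mu(z+y)\|+r\sum_{l=1}^d\int_0^1\|\partial_l\mu(z+\lambda y)\|\,d\lambda.$$
Average over $y$, apply Hölder's inequality, and use $\int_0^1\lambda^{-d/p}d\lambda\le2$. This gives
$$\sup_z\|\mu(z)\|\le r^{-d/p}\Big(\|\mu\|_{L^p}+2r\sum_l\|\partial_l\mu\|_{L^p}\Big).$$
By (12) and Minkowski's inequality, $\mathbb E\sup_z\|\mu(z)\|^p\le r^{-d}(1+2rdL)^pA$. The choice $r=1/(2Lp)$ proves (11). ∎

Next, we compare the true hazard with the averaged one at a point where the model error is not too large.

**Lemma 3.** Let $D$ be diagonal with entries $D_i\in[0,\sigma^2]$. Let $t\ge1$ and $\rho=s/t^2$. Suppose that $a=(D+\rho I)^{1/2}b$ with $\|b\|\le t$. Then, for $\omega\sim\mathcal N(0,I_m)$ and every Borel set $E\subseteq\mathbb R^m$,
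$$\mathbb P(a+\omega\in E,\ \|\omega\|\le t)\le e\,(1+\sigma^2)^{m/2}\,e^{(1/\alpha-1)t^2/2}\;\mathcal N(0,I+D)(E).$$

*Proof.* At the point $a+w$, the ratio of the densities of $\mathcal N(a,I)$ and $\mathcal N(0,I+D)$ is $\det(I+D)^{1/2}e^{Q/2}$, where
$$Q=\sum_i\frac{(a_i+w_i)^2}{1+D_i}-\|w\|^2.$$
The Cauchy–Schwarz inequality gives $(a_i+w_i)^2\le\big(1+(D_i+\rho)/s\big)(sb_i^2+w_i^2)$. Moreover,
$$\frac{1+(D_i+\rho)/s}{1+D_i}\le\lambda:=\frac{1+s}{1+s^2}+\frac1{t^2}.$$
Indeed, $(1+D_i/s)/(1+D_i)$ equals one if $s=1$, and it is increasing in $D_i\in[0,s^2]$ if $s<1$. Since $\lambda\ge1$, for $\|w\|\le t$ we obtain
$$Q\le\lambda s\|b\|^2+(\lambda-1)\|w\|^2\le\big(\lambda(1+s)-1\big)t^2\le(1/\alpha-1)t^2+2.$$
Integration over $E\cap\{a+w:\|w\|\le t\}$ proves the claim. ∎

*Proof of Theorem 2.* In both parts, put $t=\sqrt{2\alpha\log(1/\delta)}$, so that $e^{-t^2/2}=\delta^\alpha$.

(a) We may assume $t^2\ge2d+m$, since otherwise (10) holds trivially for $C\ge e^{d+m/2}$. Put $p=t^2-m$. The function $y^{p/2}e^{-py/(2t^2)}$ is maximal at $y=t^2$. Hence
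$$\frac{M_p}{t^p}\le e^{-p/2}\,\mathbb E\big[e^{p\|Z\|^2/(2t^2)}\big]=\Big(\frac{et^2}m\Big)^{m/2}\delta^\alpha. \tag{13}$$

Let $\rho=s/t^2\le1$ and $w_i(z)=(\|\phi_i(z)\|^2+\rho)^{1/2}$. The normalized process $\tilde g_i=g_i/w_i$ has features $\phi_i/w_i$ of norm at most one. We have $w_i\ge\sqrt\rho$, $|\partial_lw_i|\le L$, and
$$\partial_l(\phi_i/w_i)=\partial_l\phi_i/w_i-\phi_i\,\partial_lw_i/w_i^2.$$
These features therefore satisfy (9) with $\tilde L=2L/\sqrt\rho$ and $\tilde\Lambda=4L^2\Lambda/\rho^2$.

Apply Lemma 2 to $\tilde g$, with $\zeta$ consisting of the noise sequence and the randomization of the policy. Let $\mathcal B$ be the event that $\|\tilde g(z_k)\|>t$ or $\|\omega_k\|>t$ for some $k<K$. Markov's inequality and (13) give
$$\mathbb P(\mathcal B)\le K\Big(1+\frac p2(2e\tilde Lp)^d\tilde\Lambda\Big)\Big(\frac{et^2}m\Big)^{m/2}\delta^\alpha\le C'K\,t^{3d+m+6}\,\delta^\alpha, \tag{14}$$
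where $C'$ depends only on $d,m,\sigma,L,\Lambda$.

Now fix $k<K$ and condition on $g$ and the history up to $(x_k,u_k)$. Suppose that $x_k\in\mathbb V$ and $\|\tilde g(z_k)\|\le t$. Put
$$E=\{y:F(x_k,u_k,y)\notin\mathbb V\},\qquad D=\operatorname{diag}(\|\phi_i(z_k)\|^2).$$
Admissibility of $(x_k,u_k)$ says precisely that $\mathcal N(0,I+D)(E)\le\delta$. By Lemma 3, the conditional probability that $x_{k+1}\notin\mathbb V$ and $\|\omega_k\|\le t$ is at most
$$e(1+\sigma^2)^{m/2}\,\delta^{\alpha-1}\,\delta=e(1+\sigma^2)^{m/2}\delta^\alpha.$$
Summing over $k<K$ and adding (14) proves (10).

(b) Let $x_0=0$ and $\mathbb V=\mathbb R\setminus E$, with $E$ chosen as follows.

- If $\sigma\le1$, let $E=((1+\sigma)t,\infty)$. Its $\mathcal N(0,1+\sigma^2)$-measure is at most $e^{-t^2/(2\alpha)}=\delta$.
- If $\sigma>1$, let $E$ be the open interval with left endpoint $(\sigma+1/\sigma)t$ and length $\ell=e^{-(1-\sigma^{-2})t^2/2}$. Its measure is at most $\ell\,e^{-(1+\sigma^{-2})t^2/2}=e^{-t^2}=\delta$.

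In both cases, every policy is $\delta$-admissible. Put $N=\lceil\delta^{-\alpha}\rceil$ and $n=\lceil t^2\rceil$, and let $e_1$ be the first unit vector. Our policy applies each of the inputs $e_1,2e_1,\dots,Ne_1$ exactly $n$ times. From then on, it applies the input $u^*$ with the largest sample mean. For the analysis, the system keeps running after $\tau$.

We claim that $\max_{j\le N}g(je_1)/t\to\sigma$ in probability. The upper bound follows from a union bound, since $\sqrt{2\log N}/t\to1$.

For the lower bound, fix $\kappa\in(0,1)$. The kernel vanishes at infinity by the Riemann–Lebesgue lemma. Hence, along the multiples of some fixed integer $J$, all pairwise correlations are at most $\kappa$. Slepian's inequality [15] states that increasing the correlations of a centered Gaussian vector with fixed variances makes its maximum stochastically smaller. Our maximum therefore dominates
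$$\sigma\Big(\sqrt\kappa\,Z_0+\sqrt{1-\kappa}\max_{1\le j\le N/J}Z_j\Big),$$
where the $Z_j$ are i.i.d. standard normal. Divided by $t$, this tends to $\sigma\sqrt{1-\kappa}$ in probability. Letting $\kappa\to0$ proves the claim.

The errors of the $N$ sample means have law $\mathcal N(0,1/n)$, so their largest absolute value is bounded in probability. Thus $g(u^*)=(\sigma+o_{\mathbb P}(1))t$.

After the search, the states are conditionally i.i.d. with law $\mathcal N(g(u^*),1)$. Each lies in $E$ with probability $e^{-(1+o_{\mathbb P}(1))t^2/2}$ if $\sigma\le1$, and with probability $\ell\,e^{-(\sigma^{-2}+o_{\mathbb P}(1))t^2/2}$ if $\sigma>1$. Both expressions equal $\delta^{\alpha+o_{\mathbb P}(1)}$. The search takes $Nn=\delta^{-\alpha+o(1)}$ steps, so $E$ is hit within $\delta^{-\alpha-\eta}$ steps with probability tending to one. ∎

**Remark 1.** The policy in (b) simply seeks a large output. This is natural when reward and constraint conflict, as in the velocity-limited task of [1]. It stores only a counter, a running sum, the best sample mean and its location. Appending these to the state turns it into a state feedback for a system of the form (8).

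### C. Choosing the Risk Parameter

Condition (2) is stronger than (3), so it might seem to exclude the worst cases above. The following lemma shows that it does not.

**Lemma 4.** Suppose that the unsafe set is absorbing. Let $c$ be its indicator, and let $V$ be the discounted cost of any backup policy, with any $\gamma\in(0,1)$. For $0<\delta<\delta'<1$, there are positive parameters $\beta,\xi,\bar\xi$ of level $\delta'$ such that $\mathbb V=\mathbb X_{\rm safe}$ and every $\delta$-admissible pair satisfies (2).

*Proof.* Put $v=1/(1-\gamma)$. Then $V=v$ on unsafe states and $V\le v-1$ on safe states. For $\beta>1$, the threshold $\bar\xi=v-\beta^{-2}$ gives $\mathbb V=\mathbb X_{\rm safe}$. At a $\delta$-admissible pair,
$$\mathbb E\big[e^{\beta(V(f(x,u,\omega))-\bar\xi)}\big]\le e^{1/\beta}\big(\delta+e^{-\beta}\big).$$
For large $\beta$, this is at most $\delta'$, and $\xi=\bar\xi+\beta^{-1}\log\delta'$ is positive. ∎

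Making the unsafe set absorbing does not change $\tau$. Hence both extremal constructions pass the filter unchanged, at levels arbitrarily close to $\delta$. By continuity in $\delta$, (4) is also the optimal guarantee for the filter (2) on tabular models.

**Corollary 1.**

(a) Consider a tabular model and put $\delta=e^{-\beta(\bar\xi-\xi)}$. If the filter is run with risk parameter $2\beta$ and is feasible on $\mathbb V$, then $\mathbb P(\tau>K)\ge(1-\delta)^K$ for all $K$. No factor smaller than $2$ has this property for all tabular models.

(b) Under Assumption 2 with fixed constants, let $K\to\infty$ and consider filters that are feasible on $\mathbb V$ with $\beta(\bar\xi-\xi)=r\log K$ for a fixed $r>0$. If $r>1/\alpha$, then $\mathbb P(\tau\le K)\to0$. If $r<1/\alpha$, then for every regular stationary kernel of variance $\sigma^2$ there are such filtered systems with $\mathbb P(\tau\le K)\to1$.

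*Proof.* (a) The filter has level $\delta^2$, so (4) gives $\mathbb P(\tau>K)\ge(1+K\delta)(1-\delta)^K$. For a factor $r\in(0,2)$, choose $\delta_0\in(\delta^2,\delta^r)$. By Lemma 4, the extremal system of Theorem 1 for $\delta_0$ passes a filter of level $\delta^r$. Since $\sqrt{\delta_0}>\delta$, its survival probability is below $(1-\delta)^K$ for large $K$.

(b) The level is $K^{-r}$, so the first claim follows from (10). For the second, apply Theorem 2(b) with $\delta=K^{-r}/2$ and $\eta<1/r-\alpha$. Then apply Lemma 4 with $\delta'=K^{-r}$. ∎

**Remark 2.** Feasibility is a real restriction, because raising $\beta$ can make (2) unsatisfiable [1, Remark 2]. Corollary 1 identifies the risk aversion at which feasibility has to be checked.

## IV. Examples

We first illustrate the size of the effect by evaluating the formulas. For $\delta=10^{-6}$, the probabilities of $K$ safe steps are as follows.

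| $K$ | Product formula $(1-\delta)^K$ | Optimal tabular guarantee (4) |
|---|---|---|
| $10^2$ | 0.9999 | 0.9953 |
| $10^3$ | 0.9990 | 0.7354 |
| $10^4$ | 0.9900 | 0.0005 |

For GP models, $\sigma=0.1$ already gives $\alpha\approx0.83$, although the model error then contributes less than one percent of the one-step variance. The value $\sigma=0.5$ gives $\alpha\approx0.56$.

Some structure on $\mathcal F$ is necessary. Let $\theta$ be uniform on $\{1,\dots,N\}$. The initial state $0$ moves to $\theta$. A state $j\ge1$ moves to the unsafe state if $j=\theta$ and stays otherwise. Every safe state is $1/N$-admissible, yet $\tau=2$ with certainty.

Finally, the dependence on $d$ in Theorem 2 cannot be removed. Consider
$$x_{k+1}=\theta^\top u_k+\omega_k,\qquad\theta\sim\mathcal N(0,I_d),\qquad\|u_k\|=1,$$
with $\mathbb V=(-\infty,2\sqrt{\log(1/\delta)}\,]$. Every input is $\delta$-admissible. Cut off the feature $\phi(z)=z$ smoothly between radii $1$ and $2$. Assumption 2 then holds with $\sigma=1$ and with $L,\Lambda$ independent of $d$, because the volume of the ball of radius $2$ is bounded in $d$.

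Apply the $d$ unit vectors in turn, collect the outputs in $y\sim\mathcal N(0,2I_d)$, and then apply $y/\|y\|$. Given $y$, the next state has law $\mathcal N(\|y\|/2,\,3/2)$, and $\|y\|/2=(1+o_{\mathbb P}(1))\sqrt{d/2}$. For $d=\lceil9\log(1/\delta)\rceil$, it follows that $\mathbb P(\tau\le d+1)\to1$ as $\delta\to0$. The lifetime is then only logarithmic in $1/\delta$.

## V. Conclusion

A filter that averages over model uncertainty does not in general deliver the product of its one-step guarantees when the true system is fixed. For tabular models with independent transitions, its exact worst-case guarantee is $(1+K\sqrt\delta)(1-\sqrt\delta)^K$. For GP models satisfying Assumption 2 in fixed dimension, the worst-case lifetime has the explicit exponent $\alpha\ge1/2$. In both settings, multiplying the risk parameter by at most two repairs the guarantee whenever the filter remains feasible, exactly in the first and to leading order in the second.
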